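# The Dimension Threshold of the Splitting-Coalescence Algorithm for Clustering Parallel Trends

Claude

*Autonomous unpublished manuscript*

Zhang (2013) clustered $p$ time series of length $n$ by the parallelism of their trends. The consistency theorem there concerns the minimizer of an information criterion over all partitions, but what is computed is the output of a greedy splitting-coalescence algorithm. This article determines when that output is correct, for smooth trends with a fixed separation between groups and error processes that are independent and identically distributed across series. Suppose that the errors are nondegenerate, have all moments and have polynomially decaying dependence, and that $p$ grows at most polynomially. Then the algorithm is consistent for all group configurations if and only if $p=o\{(n\log n)^{1/2}\}$. Two nearly balanced groups can cause it to report a spurious third cluster. We find the limit law of the size of that cluster at the threshold, and its exact growth above the threshold. With only four moments, the critical exponent falls from $1/2$ to $1/3$. A readmission step restores consistency for $p=o(n^{r/5})$ under short-range dependence with $r\ge4$ moments.

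KEY WORDS: Backward deletion; Extreme order statistics; Functional dependence; Information criterion; Phase transition.

## 1. INTRODUCTION

A clustering method is often defined by an optimization problem and carried out by a greedy search. When the theory concerns the former and the data analysis uses the latter, one may ask whether the theory says anything about the reported clusters. This article answers that question for the clustering of time series by trend parallelism.

Degras et al. (2012) formed clusters by deleting the worst fitting series until a test of parallelism no longer rejects. Zhang (2013) replaced the tests by an information criterion, and proved that its minimizer is consistent when $p=O(n^\iota)$ with $\iota<1/4$. Exhaustive search being infeasible, the high-dimensional simulations and the data analysis in that article use a splitting-coalescence (SC) algorithm. It deletes series one at a time, lets the criterion choose one of the resulting nested sets as a cluster, and starts again with the other series.

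Later work proved consistency for different procedures, based on thresholding or hierarchical clustering of pairwise distances (Vogt and Linton 2017, 2020; Khismatullina and Vogt 2022). Deletion rules similar to that of the SC algorithm are used for biclustering (Cheng and Church 2000) and for dense subgraphs (Charikar 2000), and Feige and Ron (2010) analyzed one for a planted clique. We know of no earlier result on either the consistency or the inconsistency of the SC algorithm.

The observations are
$$y_{k,i}=\mu_k(i/n)+e_{k,i},\qquad k=1,\dots,p,\quad i=1,\dots,n,\tag{1}$$
and two series belong to the same group if their trends differ by a constant. Without noise, deleting a series moves the fitted trend away from its group, so the rest of that group is deleted next. This feedback has order $1/p$. With light-tailed noise, the largest mean squared residuals in a large group are spaced about $(n\log n)^{-1/2}$ apart. If the spacing exceeds the feedback, two groups that fit equally badly are eroded in turn, and neither remains intact.

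Our results have three parts. First, $(n\log n)^{1/2}$ is the exact threshold for nondegenerate errors with all moments and polynomially decaying dependence. Below it, the number and sizes of the groups are unrestricted. Under the four moment condition of Zhang (2013), the algorithm is consistent for $p=o(n^{1/3})$, and that exponent is sharp. Second, for two tied groups we obtain the limiting behavior of the error, including an explicit probability of success. Third, we show that for a fixed number of groups with positive limiting proportions the failure needs a tie, and that one extra pass over the deleted series removes it.

Section 2 states the main results. Section 3 gives the consequences for implementation, Section 4 evaluates the limit law, and Section 5 concludes. All proofs are in the Appendix.

## 2. MAIN RESULTS

### 2.1 Model Assumptions

As in Zhang (2013), the errors have mean zero and the form
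$$e_{k,i}=G(i/n;\mathcal F_{k,i}),\qquad \mathcal F_{k,i}=(\dots,\zeta_{k,i-1},\zeta_{k,i}),$$
where the $\zeta_{k,i}$ are independent and identically distributed (iid). Let $\mathcal F^\star_{k,i}$ be $\mathcal F_{k,i}$ with $\zeta_{k,0}$ replaced by an independent copy. The functional dependence measures (Wu 2005) are
$$\theta_{i,r}=\sup_{0\le t\le1}\|G(t;\mathcal F_{k,i})-G(t;\mathcal F^\star_{k,i})\|_r,\qquad \Theta_{m,r}=\sum_{i\ge m}\theta_{i,r}.$$

Regard $y_k,\mu_k,e_k$ as vectors in $\mathbb R^n$, with inner product $\langle u,v\rangle=n^{-1}\sum_iu_iv_i$ and norm $|u|_n$. Let $f_k$ be $\mu_k$ minus its average, and put $\rho_{kl}=|f_k-f_l|_n$. The *groups* are the classes of the relation $\rho_{kl}=0$, and they form the partition $\mathcal P_0$. A set is *homogeneous* if it lies in one group. The trends and $p$ may change with $n$, but $G$, the innovation law and the constants below do not.

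- (A1) $\max_k\sup_t|\mu_k''(t)|\le c_0$, and every nonzero $\rho_{kl}$ is at least $\delta>0$.
- (A2) $\Theta_{0,r}<\infty$ for some $r\ge4$, and $\sigma_n^2=E|e_1|_n^2$ is bounded away from zero.
- (A3) The bandwidth and the penalty satisfy $b_n\asymp n^{-1/5}$, $n^{3/5}=O(\tau_n)$ and $\tau_n=o(n)$.

With $r=4$, these follow from the hypotheses of Theorem 2.2(ii) of Zhang (2013). For the separation, apply assumption (A4) of that article to a partition made of one pair and singletons. Our finer results also need the following.

- (A4) There is $\gamma>0$ such that $\Theta_{m,r}\le C_r(m+1)^{-\gamma}$ for all $m\ge0$ and all $r\ge4$. Moreover, $p=O(n^\iota)$ for some $\iota<\infty$.

### 2.2 The Algorithm

Let $\hat\mu_k$ be the local linear estimate of $\mu_k$ with bandwidth $b_n$. The kernel is a symmetric probability density in $\mathcal C^1[-1,1]$. For a set $S$ of series, let $\hat\mu_S=|S|^{-1}\sum_{k\in S}\hat\mu_k$, let $\hat c_k$ be the time average of $\hat\mu_k-\hat\mu_S$, and put
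$$\mathrm{RSS}_k(S)=\sum_{i=1}^n\{y_{k,i}-\hat\mu_S(i/n)-\hat c_k\}^2 .$$
For a partition $\mathcal P$ of a set $\mathcal U$, put $\mathrm{RSS}(\mathcal P)=\sum_{S\in\mathcal P}\sum_{k\in S}\mathrm{RSS}_k(S)$ and
$$\mathrm{EBIC}(\mathcal P)=n|\mathcal U|\log\frac{\mathrm{RSS}(\mathcal P)}{n|\mathcal U|}+\tau_n|\mathcal P|.$$
The SC algorithm starts with $\mathcal U=\{1,\dots,p\}$ and repeats the following *round* until $\mathcal U$ is empty.

1. Set $S_1=\mathcal U$. Until one series remains, obtain $S_{t+1}$ from $S_t$ by deleting a series $k_t$ that maximizes $\mathrm{RSS}_k(S_t)$.
2. Let $\mathcal P^{(t)}$ consist of $S_t$ and the singletons of $\mathcal U\setminus S_t$. Find the $t$ that minimizes $\mathrm{EBIC}(\mathcal P^{(t)})$, declare $S_t$ a *cluster*, and remove it from $\mathcal U$.

The clusters form $\hat{\mathcal P}$. The algorithm is *consistent* if $\mathrm{pr}(\hat{\mathcal P}=\mathcal P_0)\to1$.

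### 2.3 Dimension Thresholds

**Theorem 2.1.** Assume (A1)–(A3).

(i) If $p=o(n^{r/5})$, then with probability tending to one every cluster is homogeneous.

(ii) If $p=o\{n^{r/(2r+4)}\}$, then the algorithm is consistent.

(iii) For $r=4$, the exponent $1/3$ in (ii) cannot be raised. For every $\iota\in(1/3,1/2]$ there are iid errors with a finite fourth moment such that $\mathrm{pr}(\hat{\mathcal P}=\mathcal P_0)\to0$ for two equally large groups with linear trends at a fixed distance and $p\sim n^\iota$.

Part (ii) justifies the algorithm on a range that includes the one known for the criterion. Part (i) shows that, on a larger range, its only possible error is to break groups. To measure this error, let $W$ be the number of series that do not belong to the first cluster meeting their group. When all clusters are homogeneous, $W=0$ is equivalent to $\hat{\mathcal P}=\mathcal P_0$.

Let $h$ be the increasing linear vector with average zero and $|h|_n=1$. Call the errors *nondegenerate* if $\liminf_n n\operatorname{var}\langle h,e_1\rangle>0$. This says that the least squares slope has variance of the usual order $1/n$. Put
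$$L_n=p/(n\log n)^{1/2}.$$

**Theorem 2.2.** Assume (A2)–(A4).

(i) If (A1) holds and $L_n\to0$, then the algorithm is consistent.

(ii) If (A1) holds and $\max_{k,l}\rho_{kl}=O(1)$, then $W=O_p(L_n)$.

(iii) Suppose that the errors are nondegenerate and $\liminf L_n>0$. Then there are $c>0$ and two groups, with sizes asymptotic to $p/2$ and linear trends at a fixed distance, such that $\liminf\mathrm{pr}(W\ge cL_n)>0$. This probability tends to one if $L_n\to\infty$.

Part (iii) also applies along subsequences. Hence, for nondegenerate errors satisfying (A2)–(A4), the algorithm is consistent for all trends satisfying (A1) if and only if $p=o\{(n\log n)^{1/2}\}$. Above the threshold, the worst error fraction $W/p$ for bounded distances has exact order $(n\log n)^{-1/2}$.

*Remark 2.1.* No choice of $\tau_n$ prevents these failures. In both counterexamples, on the event of failure, none of the sets $S_t$ of the first round is a group.

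### 2.4 The Spurious Cluster

Consider two groups $\mathcal S_1,\mathcal S_2$ with $|\mathcal S_q|/p\to1/2$, whose distance tends to $\rho\in(0,\infty)$. For $k\in\mathcal S_q$, let $\nu_{q,n}$ be the value of $n^{-1}\mathrm{RSS}_k(\{1,\dots,p\})$ for error-free data, and put
$$\lambda_{q,n}^2=n\operatorname{var}\{|e_k|_n^2+2\langle f_k-\bar f,e_k\rangle\},\qquad \bar f=p^{-1}\sum_lf_l .$$
Let $\bar\Phi$ be the standard normal survival function, and define $z_n$ by $\bar\Phi(z_n)=2(n\log n)^{-1/2}$. We say that the groups are *tied* if $\lambda_{q,n}\to\lambda_q>0$ and
$$(\log n)^{1/2}\{n^{1/2}(\nu_{1,n}-\nu_{2,n})+(\lambda_{1,n}-\lambda_{2,n})z_n\}\to\omega_1\in\mathbb R.\tag{2}$$
Put $\omega_2=0$. For example, equally large groups with linear trends and iid $N(0,\sigma^2)$ errors are tied, with $\omega_1=0$ and $\lambda_1^2=\lambda_2^2=2\sigma^4+\sigma^2\rho^2$.

**Theorem 2.3.** Assume (A1)–(A4), with two tied groups and $L_n\to L\in(0,\infty]$. With probability tending to one, $\hat{\mathcal P}$ has two clusters if $W=0$ and three otherwise, the third having $W$ members.

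(i) Let $L<\infty$. Let $(\Gamma_{q,j})_{j\ge1}$, $q=1,2$, be the arrival times of independent unit rate Poisson processes, and put
$$\alpha_q^*(j)=\omega_q+\rho^2j/L-\lambda_q\log(\Gamma_{q,j+1}/L),\qquad j\ge0.$$
Then $W$ converges in distribution to
$$W^*=\min\Big\{j:\ \min_q\alpha^*_q(j)<\max_q\min_i\alpha_q^*(i)\Big\}.$$

(ii) Let $L=\infty$, and put $\varphi_q(x)=\omega_q+\rho^2x-\lambda_q\log x$ for $x>0$. Let $\xi_q$ be the smallest solution of $\varphi_q(x)=\max(\min\varphi_1,\min\varphi_2)$. Then $W/L_n-\xi_{\hat q}\to0$ in probability, where $\mathcal S_{\hat q}$ contains the first cluster.

(iii) Suppose that $\omega_1=0$ and $\lambda_1=\lambda_2=\lambda$. If $L=\infty$, then $W/L_n\to\lambda/\rho^2$ in probability. If $L<\infty$, then with $\vartheta=\exp\{-\rho^2/(\lambda L)\}$,
$$\mathrm{pr}(\hat{\mathcal P}=\mathcal P_0)\to1-2\sum_{j=1}^\infty\frac{\vartheta^{2j}P_j}{(1+\vartheta^j)^{j+1}},\tag{3}$$
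where $P_0=1$ and $P_j=\sum_{i=1}^j(-1)^{i+1}\binom ji\vartheta^{i(j-1)}P_{j-i}$.

*Remark 2.2.* This recursion is a weighted form of the one that counts acyclic digraphs (Robinson 1973). The number $P_j$ is the probability that a digraph on $j$ vertices is acyclic when each of its $j(j-1)$ possible arcs is independently absent with probability $\vartheta$.

## 3. IMPLEMENTATION

### 3.1 Configurations Without Ties

**Theorem 3.1.** Assume (A1)–(A3) and $p=o(n^{r/5})$. Suppose that the number $Q$ of groups is fixed, that their proportions tend to $\pi_q>0$, and that their distances have finite limits $\bar\rho_{qq'}$. The algorithm is consistent if
$$\sum_{u\in I}\pi_u(\bar\rho_{qu}^2-\bar\rho_{q'u}^2)\ne0\quad\text{for all }I\subset\{1,\dots,Q\}\text{ and distinct }q,q'\in I.\tag{4}$$

For given trends, (4) excludes only finitely many hyperplanes of proportions. It does exclude every design with two equally large groups.

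*Remark 3.1.* The algorithm can be right when the exact minimizer is wrong. In the setting of Theorem 3.1, take iid $N(0,\sigma^2)$ errors and $p/\tau_n\to\infty$. Dividing a group of size $m\asymp p$ by the sign of $\langle h,e_k\rangle$ lowers the residual sum of squares by $\{2/\pi+o_p(1)\}m\sigma^2$. So, with probability tending to one, $\mathcal P_0$ does not minimize the criterion. This gain is classical (Hartigan 1978), and Arora and Wagle (2026) describe its effect on a related criterion.

### 3.2 Readmission

The following step adapts the node addition of Cheng and Church (2000). Insert it in each round after $t$ has been selected.

> For each $k\in\mathcal U\setminus S_t$, compare $\mathcal P^{(t)}$ with the partition obtained by joining $\{k\}$ to $S_t$. Declare as the cluster the set $S_t$ together with all $k$ for which this lowers the criterion.

The step needs no new tuning parameter, and it at most doubles the number of evaluations of the criterion in a round.

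**Theorem 3.2.** Assume (A1)–(A3) and $p=o(n^{r/5})$. Then the algorithm with readmission is consistent, whatever the number and sizes of the groups.

With four moments, the range thus grows from $o(n^{1/3})$ to $o(n^{4/5})$. If $\Theta_{0,r}<\infty$ for all $r$, it includes every power of $n$.

## 4. NUMERICAL ILLUSTRATION

Table 1 evaluates (3) for two equally large groups with linear trends, $\rho=1$ and standard normal errors. The entries are values of the limit, not simulation results. Approximations based on normal extremes converge slowly, so the last row only indicates the scale.

*Table 1. Limiting probability of exact recovery*

| $\vartheta$ | 1/4 | 1/2 | 3/4 |
|---|---|---|---|
| $L$ | 0.42 | 0.83 | 2.01 |
| Limit (3) | 0.92 | 0.72 | 0.35 |
| $L(n\log n)^{1/2}$ at $n=500$ | 23 | 46 | 112 |

The threshold therefore lies among dimensions met in practice. The cell phone data of Zhang (2013) have $n=327$ and $p=129$, so that $L_n\approx3$.

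## 5. CONCLUSION

The SC algorithm and the criterion it searches have different ranges of validity. In the worst case, the range of the algorithm is set by a competition between the feedback from one deletion and the spacing of the largest residuals. This gives the exponent $1/3$ under four moments and the threshold $(n\log n)^{1/2}$ under (A4). Readmission removes this obstacle at little cost.

Our results use a fixed separation, a deterministic bandwidth and independence across series. We do not claim that the exponent $r/5$ is optimal, or that $r/(2r+4)$ is sharp for $r>4$.

## APPENDIX: TECHNICAL PROOFS

Throughout, $n$ is large, and $c,C$ are positive constants that may change from line to line.

Write $\hat\mu_k=Hy_k$. The local linear matrix $H$ reproduces linear vectors and satisfies $|H_{ij}|\le C(nb_n)^{-1}1\{|i-j|\le nb_n\}$ (Fan and Gijbels 1996). Hence $\beta_k=(I-H)\mu_k$ has $|\beta_k|_n\le Cb_n^2$. Let $\Pi$ be the projection onto constants, and define
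$$x_k=y_k-\Pi Hy_k,\qquad v_k=(I-\Pi)Hy_k,\qquad d_{kl}=|x_k-v_l|_n^2,$$
$$D_k(S)=\sum_{l\in S}d_{kl},\qquad w_{kl}=\langle2(x_k-x_l)-(v_k-v_l),\,v_k-v_l\rangle .$$
A bar with subscript $S$ denotes an average over $S$. Since $\mathrm{RSS}_k(S)=n|x_k-\bar v_S|_n^2$,
$$D_k(S)=n^{-1}|S|\,\mathrm{RSS}_k(S)+\sum_{l\in S}|v_l-\bar v_S|_n^2 .\tag{5}$$
Thus $k_t$ maximizes $D_k(S_t)$.

Write $f_k=a_kh+g_k$ with $g_k\perp h$. By Taylor's theorem and (A1), the $g_k$ are sampled from uniformly bounded, uniformly Lipschitz functions. This has three consequences:

- $|g_k-g_l|_n\le C_0$ for a constant $C_0$.
- The coordinates of $f_k-f_l$ are bounded by $C\rho_{kl}$.
- At most $CR$ groups lie within distance $R\ge\delta$ of a given group, since those functions have a finite $\delta/8$-net.

We use a standard consequence of Burkholder's inequality (see Zhang and Wu 2011, Lemma A1). Let $X_i$ be centered functions of $\mathcal F_{1,i}$ whose $L^r$ dependence measures, $r\ge2$, are bounded by $\theta'_j$. Then, for constants $u_i$,
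$$\Big\|\sum_iu_iX_i\Big\|_r\le C_r\Big(\sum_iu_i^2\Big)^{1/2}\sum_{j\ge0}\theta_j'.\tag{6}$$
The same bound holds for $X_i-E(X_i\mid\zeta_{1,i-m+1},\dots,\zeta_{1,i})$, with the last sum taken over $j\ge m$. The $L^r$ dependence measures of $e_{1,i}^2$ are at most $C\theta_{j,2r}$.

**Lemma A.1.** Assume (A4), and let
$$Y=n^{-1/2}\sum_i\{u_0(e_{1,i}^2-Ee_{1,i}^2)+u_ie_{1,i}\},\qquad \max_{0\le i\le n}|u_i|\le1.$$
There is $\kappa>0$ such that, for every $a>0$, $Y$ can be coupled with a standard normal $Z$ so that
$$\mathrm{pr}\{|Y-(\operatorname{var}Y)^{1/2}Z|>n^{-\kappa}\}\le C_an^{-a}.$$

*Proof.* Fix $r\ge4$ and $m=\lfloor n^{1/4}\rfloor$. Conditioning each summand on its last $m$ innovations changes $Y$ by $O(n^{-\gamma/4})$ in $L^r$. Divide time into blocks of length $\lfloor n^{1/2}\rfloor$ separated by gaps of length $m$. By (6), the gaps contribute $O(n^{-1/8})$. The $O(n^{1/2})$ block contributions are independent, with $L^r$ norms $O(n^{-1/4})$.

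A sum of independent centered variables $Y_j$ can be coupled with a centered normal variable of the same variance at $L^r$ distance at most $C_r(\sum_j\|Y_j\|_r^r)^{1/r}$ (Sakhanenko 1985; see also Shao 1995). Here that distance is $O(n^{-1/8})$. The standard deviations of $Y$ and of this normal variable differ by at most their $L^2$ distance, so rescaling costs no more in order. Apply Markov's inequality with $\kappa=\min(\gamma/8,1/16)$ and large $r$. □

**Lemma A.2.** Assume (A1)–(A3) and $p=o(n^{r/5})$. Let $d^\circ_{kl}$ be the value of $d_{kl}$ for error-free data; it depends only on the groups of $k$ and $l$. There are random variables $\chi=O_p(p^{2/r}n^{-4/5})$, $\varepsilon=O_p(p^{2/r}n^{-1/2})$ and $\eta=o_p(1)$ such that, for all $k,l$ and all $k'$ in the group of $k$,
$$\big|d_{kl}-d^\circ_{kl}-|e_k|_n^2-2\langle f_k-f_l,e_k-He_l\rangle\big|\le\chi,\tag{7}$$
$$|d_{kl}-d_{k'l}|\le\varepsilon(1+\rho_{kl}),\tag{8}$$
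$$|d_{kl}-\sigma_n^2-\rho_{kl}^2|\le\eta(1+\rho_{kl}),\qquad |w_{kl}-\rho_{kl}^2|\le\eta\rho_{kl}+\chi.\tag{9}$$
Under (A4), $\chi\le n^{-3/4}$ and $\varepsilon\le C(\log n/n)^{1/2}$ with probability tending to one.

*Proof.* We have
$$x_k=f_k+e_k+\Pi(\beta_k-He_k),\qquad v_l=f_l+(I-\Pi)(He_l-\beta_l).$$
Let $\chi_0$ be the maximum over $k,l$ of
$$|\beta_k|_n^2,\quad|\Pi e_k|_n^2,\quad|He_k|_n^2,\quad|\langle e_k,\beta_l\rangle|,\quad|\langle e_k,He_l\rangle|.$$
By (6), the first three are $O(n^{-4/5})$ in $L^{r/2}$, and the fourth is $O(n^{-9/10})$ in $L^r$. So is the fifth when $k\ne l$, by conditioning on $e_l$.

For $k=l$, the mean of $\langle e_k,He_k\rangle$ is $O\{(nb_n)^{-1}\}$, because the autocovariances are uniformly summable. Replacing $\zeta_{k,j}$ by an independent copy changes this variable by at most $Cn^{-1}(nb_n)^{-1/2}\sum_{i=1}^n\theta_{i-j,r}$ in $L^{r/2}$, where $\theta_{i,r}=0$ for $i<0$. Burkholder's inequality then bounds its centered $L^{r/2}$ norm by $Cn^{-9/10}$. Taking maxima over $p$ indices in $L^{r/2}$ and over $p^2$ pairs in $L^r$ gives $\chi_0=O_p(p^{2/r}n^{-4/5})$.

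Let $\varepsilon_0$ be the maximum of $||e_k|_n^2-\sigma_n^2|$ and, for $\rho_{kl}>0$, of $|\langle f_k-f_l,e_k\rangle|/\rho_{kl}$ and $|\langle f_k-f_l,He_k\rangle|/\rho_{kl}$. In the same way, $\varepsilon_0=O_p(p^{2/r}n^{-1/2})$. Expanding the inner products gives (7)–(9) with
$$\chi=C\chi_0,\qquad\varepsilon=C(\varepsilon_0+\chi_0),\qquad\eta=C(\varepsilon_0+\chi_0+\chi_0^{1/2}).$$
Under (A4), take $r$ large to bound $\chi$. For $\varepsilon_0$, use Lemma A.1 and a union bound. The lemma applies because $(f_k-f_l)/\rho_{kl}$ and its image under $H^\top$ have bounded coordinates. □

For a union $U$ of groups, define
$$T_k=T_k(U)=|e_k|_n^2-\sigma_n^2+2\langle f_k-\bar f_U,e_k\rangle .$$
These variables are iid within a group. By (7), for $k,k'$ in the same group,
$$\big|D_k(U)-D_{k'}(U)-|U|(T_k-T_{k'})\big|\le2|U|\chi.\tag{10}$$
Suppose that there are two groups at bounded distance and $U=\{1,\dots,p\}$. Then (5), (7) and independence across series give, uniformly in $k\in\mathcal S_q$,
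$$D_k(U)/p=c_n+\nu_{q,n}+T_k+O(\chi)+O_p\{(np)^{-1/2}\},\tag{11}$$
where $c_n$ is common to both groups.

**Lemma A.3.** Under the assumptions of Lemma A.2, with probability tending to one the following holds for every starting set $\mathcal U$: the criterion selects the first homogeneous set in $S_1\supset S_2\supset\cdots$.

*Proof.* Put $X(S)=(2|S|)^{-1}\sum_{k,l\in S}w_{kl}$. Expanding $x_k-\bar v_S=(x_k-v_k)+(v_k-\bar v_S)$ gives
$$n^{-1}\mathrm{RSS}(\mathcal P^{(t)})=\sum_{k\in\mathcal U}d_{kk}+X(S_t).$$
By (9), this lies between $c|\mathcal U|$ and $C|\mathcal U|(1+R^2)$, where $R=\max_{k,l\in S_t}\rho_{kl}$. For $N=|S|$ and $k\in S$,
$$NX(S)=(N-1)X(S\setminus\{k\})+\sum_{l\in S}w_{kl}.\tag{12}$$

If $S_t$ is homogeneous, (9) and (12) give $|X(S_t)-X(S_{t+1})|\le2\chi$. The logarithmic term of the criterion changes by at most $Cn\chi=o_p(\tau_n)$, so the criterion increases.

Otherwise $R\ge\delta$. Let $M$ be the largest row sum of $(w_{kl})_{k,l\in S_t}$, and let $N=|S_t|$. If $\rho_{kk'}=R$, then $\rho_{kl}^2+\rho_{k'l}^2\ge R^2/2$ for every $l$. Hence $M\ge\{1/4-o_p(1)\}NR^2$. By (9), the row sum of $k_t$ is at least $M-o_p(1)NR^2$, while $X(S_t)\le M/2$. So (12) gives
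$$X(S_t)-X(S_{t+1})=\frac{\sum_{l\in S_t}w_{k_tl}-X(S_t)}{N-1}\ge\frac{R^2}{10}.$$
The logarithmic term falls by at least $cn$, so the criterion decreases. All these bounds are uniform in $\mathcal U$ and $t$. □

Let $S_{t^*}$ be the first homogeneous set of a round, and call its group the *survivor*. For a group $A$, let $\rho(A,l)$ be its distance from series $l$, and put $R_t(A)=\max_{l\in S_t}\rho(A,l)$. The next lemma is deterministic.

**Lemma A.4.** Assume (A1), (8) and (9), with $\eta$ below a constant that depends only on $c_0$ and $\delta$. The following hold in every round.

(i) If $t<t^*$, the group of $k_t$ makes up less than two thirds of $S_t$.

(ii) Let $t<s$, $k_t\in A$, $k_s\notin A$ and $k\in A\cap S_s$. Suppose that $A$ loses $j$ members at steps $t,\dots,s-1$. There are $k(l)\in A$, $l\in S_t$, with $k(l)=k$ for $l\in S_s$, such that
$$\sum_{l\in S_t}(d_{k_tl}-d_{k(l)l})\ge j\min\{d_{ml}-d_{m'l}:\ m\notin A;\ l,m'\in A\}\ge j\delta^2/2.\tag{13}$$
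In particular, $j\le C\varepsilon|S_t|R_t(A)$.

(iii) Let $k_t\in A$ and $R=R_t(A)>0$. Suppose that, for some $t'>t$, $A$ meets $S_{t'}$ and $R_{t'}(A)\le R/2$. Then for some $s\in(t,t')$,
$$D_{k_t}(S_t)-D_k(S_t)\ge c(s-t)R^2\quad\text{for all }k\in A\cap S_s.\tag{14}$$
In particular, $(s-t)R\le C\varepsilon|S_t|$.

(iv) If $S_t$ meets $m$ groups besides the survivor $B$, then $|S_t|\le3^m\{|B|+C\varepsilon|S_t|R_t(B)\}$.

*Proof.* (i) Put $M=\max_{k\in S_t}|f_k-\bar f_{S_t}|_n\ge\delta/2$. Up to a term common to all $k$, the average $D_k(S_t)/|S_t|$ is within $\eta(1+2M)$ of $|f_k-\bar f_{S_t}|_n^2$. A group with at least two thirds of $S_t$ lies within $M/2$ of $\bar f_{S_t}$, so it cannot contain the maximizer.

For the next two parts, let $t<s$ and $k\in S_s$. Since $D_{k_t}(S_t)\ge D_{k_s}(S_t)$ and $D_{k_s}(S_s)\ge D_k(S_s)$,
$$D_{k_t}(S_t)-D_k(S_t)\ge\sum_{u=t}^{s-1}(d_{k_sk_u}-d_{kk_u}).\tag{15}$$

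(ii) Divide the $j$ deletions into maximal runs of consecutive steps $[t_i,s_i)$, $i=1,\dots,I$. Put $m_i=k_{t_i}$ and $m_{I+1}=k$. Apply (15) to $(t_i,s_i,m_{i+1})$ and sum over $i$. The right sides contain $j$ terms in all, each at least the minimum in (13). That minimum is at least $\delta^2/2$ by (9).

On the left, a series $l$ contributes $d_{m_il}-d_{m_{i+1}l}$ for those $i$ with $l\in S_{t_i}$. These $i$ form an initial segment $1,\dots,i(l)$, so the contributions telescope. This proves (13) with $k(l)=m_{i(l)+1}$. The bound on $j$ follows from (8).

(iii) It suffices to find $s\in(t,t')$ such that $\varrho=\rho(A,k_s)\ge cR$ and $\rho(A,k_u)\le\varrho/4$ for $t\le u<s$. Each term on the right of (15) is then at least
$$\varrho^2/2-\eta(2+3\varrho/2)\ge\varrho^2/4.$$
Let $R_0$ be a large constant. If $R\le R_0$, take the first $s>t$ with $k_s\notin A$. It precedes $t'$, because a series at distance $R$ is deleted before $t'$.

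Now let $R>R_0$, and translate the slopes $a_k$ so that they vanish on $A$. For $S\subset S_t$, the average $D_k(S)/|S|$ is, up to a common term, within $C_0^2+\eta(1+2R)$ of $(a_k-\bar a_S)^2$. If the slopes in $S$ have range at least $R/2$, it follows that the deleted slope is within $8\{C_0^2+\eta(1+2R)\}/R\le1$ of an endpoint of that range.

At step $t$ the range is at least $R-C_0$ and the deleted slope is zero. By symmetry we may therefore assume that all slopes in $S_t$ are at least $-1$, and that the largest is $a^*\ge R-C_0>R/2$. A series with slope $a^*$ is deleted before $t'$. So there is a first $s>t$ with $a_{k_s}>1$, and $s<t'$. The set $S_s$ still contains the slopes $0$ and $a^*$, whence $a_{k_s}\ge a^*-1\ge R/2$. The earlier deletions have slopes in $[-1,1]$, so they lie within $1+C_0\le R/8$ of $A$. This proves (14), and (8) gives the last assertion.

(iv) List the groups meeting $S_t$ as $A_0=B,A_1,\dots,A_m$, in reverse order of disappearance. Put $N_i=|S_t\cap(A_0\cup\dots\cup A_i)|$. By (ii), $A_i$ loses at most $J=C\varepsilon|S_t|R_t(B)$ members between step $t$ and the start of its final run. When that run starts, only $A_0,\dots,A_i$ are present. By (i), $N_i-N_{i-1}-J\le2N_{i-1}$. Hence $N_m\le3^m(N_0+J/2)$. □

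From now on we work on the events of Lemmas A.2 and A.3, with $\eta$ small.

*Proof.* (Theorem 2.1) Part (i) follows from Lemma A.3. For (ii), suppose that a survivor loses a member before $t^*$. Lemma A.4(iii), with $t'=t^*$, gives $\delta\le C\varepsilon p$. But $\varepsilon p=O_p(p^{1+2/r}n^{-1/2})=o_p(1)$. So, with probability tending to one, every round extracts a whole group.

For (iii), put $a=(3\iota-1)/10$ and $x=(p/n)^{1/2}n^{-a}$. Take symmetric errors with $\mathrm{pr}(|e_{k,i}|>y)=y^{-r'}$ for $y\ge1$, where $r'>4$. By Chebyshev's inequality, the expected number of series with $T_k>x$ is $O\{p/(nx^2)\}=O(n^{2a})$. With probability tending to one there are at most $j=\lfloor n^{3a}\rfloor$ of them.

Next, $nT_k$ is a sum of $n$ independent centered terms with bounded variances. The $i$th term exceeds $4nx$ on the event $e_{k,i}^2>5nx$. This event has probability $\pi_n=(5nx)^{-r'/2}$, and $n\pi_n\to0$. The sum of the other terms exceeds $-nx$ with probability at least $1/2$. Bonferroni's inequality gives $\mathrm{pr}(T_k>3x)\ge n\pi_n/4$. For $r'$ close enough to $4$,
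$$pn\pi_n\asymp(np)^{1-r'/4}n^{ar'/2}\to\infty.$$
So, with probability tending to one, each group has a member with $T_k>3x$.

If $\hat{\mathcal P}=\mathcal P_0$, the first $j+1$ deletions all come from one group. One of them, say $k_t$, has $T_{k_t}\le x$, while some $k$ in the other group has $T_k>3x$. Here $\nu_{1,n}=\nu_{2,n}$, and the remainder in (11) is $o_p(x)$. Therefore
$$D_{k_t}(S_t)-D_k(S_t)\le-px+Cj<0,$$
because $px\asymp n^{4a}$. This contradicts the choice of $k_t$. □

We record a fact about the decreasing order statistics $Z_{(1)}\ge\dots\ge Z_{(m)}$ of a standard normal sample. They can be represented by $\bar\Phi(Z_{(j)})=\Gamma_j/\Gamma_{m+1}$, with Poisson arrival times $\Gamma_j$. The derivative of $-\log\bar\Phi(z)$ is at least $z$, and is asymptotic to $z$ as $z\to\infty$. Hence
$$Z_{(i)}-Z_{(j)}\le\frac{2\log(\Gamma_j/\Gamma_i)}{(\log n)^{1/2}}\quad\text{if }i\le j\text{ and }Z_{(j)}\ge\tfrac12(\log n)^{1/2}.\tag{16}$$
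Also $\bar\Phi\{\tfrac12(\log n)^{1/2}\}=n^{-1/8+o(1)}$.

*Proof.* (Theorem 2.2) We may assume that $\chi\le n^{-3/4}$ and $\varepsilon\le C(\log n/n)^{1/2}$, so that $\varepsilon p\le CL_n\log n$.

(i) Consider the first round that fails to extract a whole group. It starts from a union of groups. Let $B$ be its survivor and $t$ the step of the first loss of $B$. Put $R=R_t(B)$, and let $U$ be the union of the groups meeting $S_t$. Lemma A.4(iii) gives a step $s=t+j$ satisfying (14), with
$$jR\le CL_n\log n,\qquad |S_t|\ge c(n/\log n)^{1/2}.$$
The set $U$ contains at most $CR=o(\log n)$ groups. Lemma A.4(iv) therefore gives $|S_t|\le C^R|B|$, and so $|B|\ge n^{1/3}$.

We next show that $S_t$ is nearly all of $U$. Suppose that a group $A\subset U$ had its first loss at a step $u<t$. Since $R_t(A)\le2R$, either $R_u(A)\le4R$ or Lemma A.4(iii) applies with $t'=t$. In both cases $R_u(A)\le C\log n$. By Lemma A.4(ii), $A$ has lost at most $C\log^2n$ members before step $t$. Hence $|U\setminus S_t|\le C\log^3n$ and $|U|\le C^R|B|$.

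By (8) and (10), uniformly in $k,k'\in B$,
$$D_k(S_t)-D_{k'}(S_t)=|U|(T_k-T_{k'})+o(1).$$
Let $T_{(1)}\ge T_{(2)}\ge\cdots$ be the ordered values of $T_k(U)$, $k\in B$. At most $j$ members of $B$ are missing from $S_s$. So (14) implies
$$T_{(1)}-T_{(j+1)}\ge cjR^2/|U|\quad\text{for some }1\le j\le\log n.\tag{17}$$

It remains to sum the probability of (17) over the deterministic pairs $(B,U)$ with
$$\delta\le R=\max_{l\in U}\rho(B,l)\le CL_n\log n,\qquad|B|\ge n^{1/3},\qquad|U|\le C^R|B|.$$
There are at most $pn^{o(1)}$ such pairs, so an event of probability $O(n^{-2})$ may be discarded for each.

Fix a pair. By Lemma A.1, outside such an event, $n^{1/2}T_k=\lambda Z_k+O(Rn^{-\kappa})$ for all $k\in B$, where $\lambda\le CR$ and the $Z_k$ are iid standard normal. By a binomial tail bound, we may also assume that $Z_{(\lfloor\log n\rfloor+1)}\ge\frac12(\log n)^{1/2}$. The coupling error is negligible in (17), because $n^{1/2}/|U|\ge(\log n)^{-1/2}$. Thus (16) and (17) imply
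$$\log(\Gamma_{j+1}/\Gamma_1)\ge jx,\qquad x=\frac{cRp}{L_n|U|}\ge\frac{cR}{L_n}.$$
The ratio $\Gamma_1/\Gamma_{j+1}$ is distributed as the minimum of $j$ uniform variables. So the probability that this happens for some $j$ is at most
$$\sum_{j\ge1}je^{-jx}\le3e^{-x}\le6x^{-1}e^{-x/2}\le C^Re^{-cR/L_n}|B|/p .$$
For a given $B$, at most $C^i$ unions $U$ have $i\delta\le R<(i+1)\delta$. Since $\sum_B|B|=p$, the total is at most $\sum_{i\ge1}(Ce^{-c/L_n})^i$, which tends to zero.

(ii) The number $Q$ of groups is now bounded. By (i) and a subsequence argument, we may assume that $L_n\ge c$. Put $J=\lceil CL_n\log n\rceil$. By Lemma A.4(ii), whenever one group loses a member, each other group still present has lost at most $J$ members in that round. In particular, a former survivor has at most $J$ members left.

Fix a group $B$, and let $j\le J$ be its loss in the first round in which it survives. We may suppose that $j\ge L_n$. Parts (ii) and (iv) of Lemma A.4, applied at its first loss, give $|B|\ge cp/\log n$.

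Divide the steps before $t^*$ into at most $Q$ periods, during each of which the same groups are present. In one period, $B$ loses $j'\ge j/Q$ members. Let $t$ be the step of the $i$th of these losses, with $i=\lceil j'/2\rceil$, and let $s$ be the step just after the last. Let $U$ be the union of the groups that are present in this period and were whole at the start of the round. At each of these $j'$ losses, and at step $s$, the current set differs from $U$ in at most $CJ$ series.

By (8) and (10), at these steps the differences of row sums within $B$ equal $|U|(T_k-T_{k'})$ up to $O(p\chi+J\varepsilon)=o(L_n)$. Likewise, the left side of (13) equals $|U|(T_{k_t}-T_k)+o(L_n)$. The $i-1$ members lost earlier in the period were preferred to $k_t$, so $|U|T_{k_t}\le|U|T_{(i)}+o(L_n)$. Choose $k\in B\cap S_s$ with $T_k\ge T_{(j+1)}$. Then (13) gives
$$cj\le p\{T_{(i)}-T_{(j+1)}\}+o(L_n),\qquad j/(2Q)\le i\le j\le J.$$

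There are boundedly many pairs $(B,U)$, and $J/|B|\le n^{-1/2+o(1)}$. Lemma A.1 and (16) therefore bound the right side by $CL_n\log(\Gamma_{j+1}/\Gamma_i)+o_p(L_n)$. Both $\sup_m\Gamma_m/m$ and $\sup_mm/\Gamma_m$ are finite almost surely, and $(j+1)/i\le4Q$. Hence $j=O_p(L_n)$. Summing over $B$ proves (ii).

(iii) This part uses Theorem 2.3, which is proved below independently. Give the two groups the trends $\pm\rho h/2$, and put $x=|\mathcal S_1|/p$. Then $\nu_{1,n}-\nu_{2,n}=\rho^2(1-2x)$. Fix $\rho$ large. By nondegeneracy and (6), the $\lambda_{q,n}$ are bounded away from zero and infinity for $x\in[1/4,3/4]$, and they are uniformly Lipschitz in $x$.

As a function of $x$, the left side of (2) thus has a zero at $1/2+O\{(\log n/n)^{1/2}\}$, and its Lipschitz constant is $O\{(n\log n)^{1/2}\}$. Choose the multiple of $1/p$ nearest to this zero. The left side of (2) is then bounded. So every subsequence has a further subsequence to which Theorem 2.3 applies, with parameters in a fixed compact set. Choose $c>0$ below the minimum of $\xi_1$ and $\xi_2$ over that set.

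If $L=\infty$, then $\mathrm{pr}(W\ge cL_n)\to1$. If $L<\infty$, it suffices that $\mathrm{pr}(W^*\ge m)>0$ for every $m$. This holds because $W^*\ge m$ whenever $\alpha_1^*(m)$ and $\alpha_2^*(m)$ lie below all earlier values of both sequences, and the increments $\Gamma_{q,m+1}-\Gamma_{q,m}$ are unbounded. □

*Proof.* (Theorem 2.3) By (11) and Lemma A.1, subtracting a common constant from $D_k(S_1)/L_n$ gives scores
$$V_k=\omega_q+\lambda_{q,n}(\log n)^{1/2}(Z_k-z_n)+o_p(1),$$
uniformly in $k\in\mathcal S_q$, where the $Z_k$ are iid standard normal. Let $V_{q,(j)}$ be the $j$th largest score in $\mathcal S_q$, and put
$$\alpha_q(j)=V_{q,(j+1)}+\rho^2j/L_n,\qquad0\le j<|\mathcal S_q|.$$

*Step 1: limits of the scores.* We have $z_n\sim(\log n)^{1/2}$ and, uniformly in $j$,
$$\log\{\bar\Phi(Z_{q,(j)})/\bar\Phi(z_n)\}=\log(\Gamma_{q,j}/L_n)+o_p(1).$$
If $L<\infty$, the finite-dimensional laws of $(\alpha_1,\alpha_2)$ therefore converge to those of $(\alpha_1^*,\alpha_2^*)$. If $L=\infty$, then $\alpha_q(\lfloor xL_n\rfloor)\to\varphi_q(x)$ in probability, locally uniformly on $(0,\infty)$. In that case, monotonicity of $V_{q,(j)}$ also gives, for each $x>0$,
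$$\min_{j\le xL_n}\alpha_q(j)\ge\omega_q-\lambda_q\log x-o_p(1).\tag{18}$$
In both cases $\alpha_q(\lfloor L_n\rfloor)=O_p(1)$, and
$$\alpha_q(j)\ge\rho^2j/(2L_n)-O_p(1)\quad\text{uniformly in }j.\tag{19}$$
To prove (19), suppose first that $Z_{q,(j+1)}\ge z_n/2$. The derivative bound behind (16) gives
$$V_{q,(j+1)}\ge-C\log(1+j/L_n)-O_p(1).$$
For all other $j$, with probability tending to one, $j\ge pn^{-1/7}$ and hence $j/L_n\ge n^{1/3}$, whereas $\max_k|V_k|=O_p(\log n)$.

*Step 2: two inequalities for the path.* Suppose that the groups have lost $j_1$ and $j_2$ members in the first round and are both still present. Put $E=\eta'(j_1+j_2)/L_n$, where $\eta'=o_p(1)$ is a suitable variable that does not depend on the step. By (9), up to a common term, the current row sum of $k\in\mathcal S_q$ divided by $L_n$ is within $E$ of $V_k+\rho^2j_q/L_n$.

Suppose that the next deletion is $k\in\mathcal S_q$, and let $q'$ index the other group. The $j_q$ members of $\mathcal S_q$ deleted earlier have scores at least $V_k-2E$. Thus
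$$V_k\le V_{q,(j_q+1)}+2E.\tag{20}$$
Some remaining $k'\in\mathcal S_{q'}$ has $V_{k'}\ge V_{q',(j_{q'}+1)}$. Comparing $k$ with $k'$ gives
$$\alpha_q(j_q)\ge\alpha_{q'}(j_{q'})-4E.\tag{21}$$

Now let $j<j_{q'}$, and let $t$ be the step of the $(j+1)$th loss of $\mathcal S_{q'}$. Apply (13) from step $t$ to the current step, with the remaining member $k'$. By (8), its left side is $L_n(V_{k_t}-V_{k'})+O\{(j_1+j_2)\varepsilon\}$. By (9), its middle term is $(j_{q'}-j)\{\rho^2+o_p(1)\}$. Applying (20) at step $t$ yields
$$\alpha_{q'}(j_{q'})\le\min_{j\le j_{q'}}\alpha_{q'}(j)+CE.\tag{22}$$
So a group can pause only near a running minimum of its sequence.

*Step 3: the loss of the survivor.* Take $j=\lfloor L_n\rfloor$ in (22) and use (19). With probability arbitrarily close to one for a large constant $C_1$, a group with $j_{q'}\ge\max(j_q,C_1L_n)$ cannot pause. The first group to lose $C_1L_n$ members is therefore deleted without further interruption. By (19), we may also assume that each $\alpha_q$ attains its minimum at an index below $C_1L_n$. Thus $E=o_p(1)$ at all steps used below.

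Let $q$ now index the survivor, which loses $W_1=O_p(L_n)$ members. By Lemmas A.3 and A.4(i), the second round extracts all of $\mathcal S_{q'}$. A third round extracts the $W_1$ remaining series, if there are any. So $W=W_1$, and the first assertion of the theorem follows.

Apply (21) at each loss of the survivor. This gives $\alpha_q(j)\ge\min\alpha_{q'}-o_p(1)$ for $j<W$. Apply it again when the other group moves on from its minimizing index. This gives $\min_{j\le W}\alpha_q(j)\le\min\alpha_{q'}+o_p(1)$. Finally, apply (22) at the first step at which the survivor has lost $W$ members. Together these show that
$$\alpha_q(W)-o_p(1)\le\min\alpha_{q'}\le\min_{j<W}\alpha_q(j)+o_p(1).\tag{23}$$

If $L<\infty$, the two limit sequences almost surely have no value in common, and the relevant indices are tight. With probability tending to one, (23) then says that $\alpha_q$ has the smaller minimum and first falls below $\min\alpha_{q'}$ at index $W$. This proves (i).

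If $L=\infty$, (18) and (19) give $\min\alpha_{q'}=\min\varphi_{q'}+o_p(1)$. Together with (23), they also keep $W/L_n$ away from zero and infinity in probability. Any subsequential limit $(q,x)$ of the survivor's index and $W/L_n$ satisfies
$$\varphi_q(x)\le\min\varphi_{q'}\le\inf_{0<y\le x}\varphi_q(y).$$
By strict convexity, $x=\xi_q$. This proves (ii).

*Step 4: the symmetric case.* Here $\xi_1=\xi_2=\lambda/\rho^2$. For $L<\infty$, we have $\alpha_q^*(j)=-\lambda\log(\vartheta^j\Gamma_{q,j+1}/L)$. Hence
$$\mathrm{pr}(W^*=0)=2\,\mathrm{pr}(\vartheta^j\Gamma_{1,j+1}<\Gamma_{2,1}\text{ for all }j\ge0).$$
Let $F_j$ be the volume of $\{0<u_1<\dots<u_j:\ u_i<\vartheta^{1-i}\text{ for all }i\}$, with $F_0=1$. Given $\Gamma_{2,1}=x$, the inequality first fails at index $j$ with probability $x^jF_j\exp(-x\vartheta^{-j})$. Integrating against $e^{-x}$ gives
$$\mathrm{pr}(W^*=0)=2-2\sum_{j\ge0}\frac{j!F_j}{(1+\vartheta^{-j})^{j+1}}.$$
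Inclusion-exclusion on the constraints $u_{j-1}<u_j$, $u_{j-2}<u_{j-1},\dots$, taken in that order, gives the classical recursion (see Steck 1971)
$$F_j=\sum_{i=1}^j(-1)^{i+1}\vartheta^{-i(j-i)}F_{j-i}/i!.$$
It follows that $j!F_j=\vartheta^{-j(j-1)}P_j$, which proves (3). □

*Proof.* (Theorem 3.1) Suppose that the current set is the union of the groups in $I$, with $|I|\ge2$. By (4), a unique $q\in I$ maximizes $\sum_{u\in I}\pi_u\bar\rho_{qu}^2$. After $j$ deletions from group $q$, (9) shows that the row sums of its remaining members exceed those of any other group $q'\in I$ by at least $cp+j\bar\rho_{qq'}^2-o_p(p)$. This is positive, uniformly in $j$, so group $q$ is deleted in one run. By induction and Lemma A.3, each round extracts a whole group. □

*Proof.* (Remark 3.1) The two parts have sizes $m',m''$, both $\{1/2+o_p(1)\}m$. Their mean errors differ by $ah+z$, where $na^2\to8\sigma^2/\pi$ in probability. Given the division, $z$ is white noise of variance $\sigma^2m/(m'm'')$, projected orthogonally to $h$. The analysis of variance identity for $X(S)$ shows that the residual sum of squares falls by
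$$\frac{nm'm''}{m}\{a^2+|(I-\Pi H)z|_n^2-|(I-H)z|_n^2\}.$$
The difference of the last two terms is a Gaussian quadratic form whose mean and standard deviation are $O\{(nb_nm)^{-1}\}$. It contributes $O_p(b_n^{-1})=o_p(m)$. □

*Proof.* (Theorem 3.2) By Lemma A.3, each round selects a nonempty subset $S$ of a group $B$. Let $k\in\mathcal U\setminus S$. By (12),
$$X(S\cup\{k\})-X(S)=\frac{\sum_{l\in S}w_{kl}-X(S)}{|S|+1}.$$
If $k\in B$, this is at most $2\chi$ in absolute value. Joining $k$ then changes the criterion by $-\tau_n+o_p(\tau_n)<0$. If $k\notin B$, it is at least $\rho(B,k)^2/4$ by (9). As in the proof of Lemma A.3, joining $k$ then raises the criterion by at least $cn-\tau_n>0$. These bounds are uniform, so the cluster is $B\cap\mathcal U$. By induction over the rounds, every cluster is a whole group. □
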